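# Generic adversarial flows: Uniqueness and first-order convergence of iterative gradient sign attacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weigand, Roith and Burger proved that, as the step size $\tau$ vanishes, a subsequence of the iterative fast gradient sign method converges to an $\infty$-curve of maximal slope. They left open whether the whole sequence converges, and at which rate. We answer both questions in every dimension, without convexity and with the budget constraint included. For an open and dense set of $C^2$ energies, the curve is unique and stops at a strict local minimizer in finite time. The iterates stay within distance $C\tau$ of it for all times, and this order is optimal. The same set has probability one for a large class of random energies. Some exceptional set is unavoidable: for a quartic polynomial in the plane, convergence fails for almost every input in an open set. The proof rests on a monotonicity formula and on the fact that the non-convex quadratic program which selects the velocity after a switch has only one stationary point.

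## 1 Introduction

We study the limit of small step sizes for a standard adversarial attack. Given a classifier $f$, a loss $\ell$ and an input $x^0\in\mathbb R^d$ with label $y$, the attacker considers

$$\min_{x\in K}E(x),\qquad E(x)=-\ell(f(x),y).\tag{AdvAtt}$$

Here $K\ni x^0$ is a box, typically the closed $\ell^\infty$ ball $\overline{B_\varepsilon}(x^0)$. The iterative version [11] of the fast gradient sign method [9] starts at $x^0_\tau=x^0$ and reads

$$x_\tau^{k+1}=\operatorname{Clip}_K\big(x^k_\tau-\tau\operatorname{sign}\nabla E(x^k_\tau)\big).\tag{IFGSM}$$

Its implicit counterpart is the minimizing movement scheme

$$x_\tau^{k+1}\in\operatorname{arg\,min}\{E(x): x\in K,\ \|x-x_\tau^k\|_\infty\le\tau\}.\tag{MinMove}$$

Weigand, Roith and Burger [19] placed both schemes in the theory of metric gradient flows [1]. If $\nabla E$ is Lipschitz, they show that (IFGSM) converges on $[0,T]$ to an $\infty$-curve of maximal slope along a subsequence of $\tau_n=T/n$ [19, Theorem 5.5]. They observe that these curves need not be unique. Convergence of the whole sequence and error estimates are left open [19, Section 5.1 and Appendix H].

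The limit equation is a discontinuous system of the kind studied by Filippov [7]. Its solutions can slide along intersections of the surfaces $\{\partial_iE=0\}$. Sliding reduces the dimension, so it can funnel an open set of inputs into a point where solutions branch; see [4] for this effect in general piecewise smooth systems. Hence it is not enough to know that branching points are rare.

For the unconstrained sign flow, Ma, Wu and E [14] and Leplat, Mayorga, Hildebrand and Gasnikov [13] prove finite-time convergence to the minimum under a Polyak–Łojasiewicz inequality. The latter work also describes crossing and sliding at a single surface. For discontinuous differential inclusions, Euler's method has order $1/2$ under a one-sided Lipschitz condition and order $1$ under a strengthened version of it, see [2, 5, 12]. Both conditions fail near every interior point with $\partial_iE=0$ and $\partial_{ii}E<0$.

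The closest quantitative result we know is due to Sharifnassab, Tsitsiklis and Golestani [17]. They prove Lipschitz dependence on cumulative perturbations for subgradient flows of polyhedral convex functions. After a linear change of variables, this covers the unconstrained sign flow of a strongly convex quadratic energy. We are not aware of a generic uniqueness theorem or a generic error estimate in the non-convex case.

### 1.1 Setup

Throughout, $K=\prod_{i=1}^d[a_i,b_i]$ with $a_i<b_i$, and we write $g=\nabla E$ and $H=\nabla^2E$. The $\ell^\infty$ norm and its matrix norm are denoted by $\|\cdot\|$, and the Euclidean norm by $|\cdot|$. Subvectors and submatrices are written $v_S$ and $A_{RS}$. For a positive definite matrix we write $B\succ0$ and $|z|_B^2=\langle Bz,z\rangle$. The empty matrix counts as positive definite. Constants $c,C>0$ may change from line to line.

**Curves of maximal slope.** An index $i$ is *active* at $x\in K$ if $x_i\in\{a_i,b_i\}$. The admissible velocities form the box $V(x)=\prod_iV_i(x)$, where $V_i(x)$ is $[0,1]$ if $x_i=a_i$, is $[-1,0]$ if $x_i=b_i$, and is $[-1,1]$ otherwise. We set

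$$I(x)=\{i:g_i(x)=0\},\qquad F(x)=\operatorname*{arg\,min}_{v\in V(x)}\langle g(x),v\rangle=\prod_iF_i(x).$$

Thus $F_i(x)=V_i(x)$ for $i\in I(x)$, and $F_i(x)$ is an endpoint of $V_i(x)$ otherwise. The metric slope of $E$ on $(K,\|\cdot\|)$ is the lower semicontinuous function $|\partial E|(x)=-\min_{v\in V(x)}\langle g(x),v\rangle$. Its zeros are called *stationary points*.

An $\infty$-curve of maximal slope, or *flow* for short, is a $1$-Lipschitz curve $u$ in $K$ with $(E\circ u)'\le-|\partial E|(u)$ almost everywhere. Since $u'\in V(u)$ almost everywhere, equality then holds, and the condition is equivalent to

$$u'(t)\in F(u(t))\quad\text{for a.e. }t.\tag{InfFlow}$$

For $E\in C^1(K)$, a flow from any $x^0\in K$ exists on bounded intervals [19, Corollary 3.2], and hence on $[0,\infty)$ by concatenation.

**Random energies.** Almost sure statements refer to the following model.

> **Assumption 1.** We have $E=E_0+\sum_{n\ge1}\xi_n\varphi_n$, where $E_0\in C^3(K)$ is arbitrary and the $\varphi_n$ span a dense subspace of $C^3(K)$. The $\xi_n$ are independent real random variables with Lebesgue densities, and the series converges almost surely in $C^3(K)$.

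This includes every Gaussian measure with full support on $C^3(K)$, see [3, Sections 3.5 and 3.6].

### 1.2 Main results

The central statement is Theorem 5.1, which we summarize first.

**Convergence of IFGSM:** *For every box $K\subset\mathbb R^d$ and every $x^0\in K$, there is an open and dense subset of $C^2(K)$, of probability one under Assumption 1, on which the following holds. The flow $u$ from $x^0$ is unique, it reaches a strict local minimizer in finite time, and both (IFGSM) and (MinMove) satisfy*

$$\sup_{t\ge0}\big\|x_\tau^{\lceil t/\tau\rceil}-u(t)\big\|\le C\tau\qquad\text{for all }\tau>0 .$$

The constant depends on $E$, $K$ and $x^0$. The estimate is a special case of a deterministic result, Theorem 3.6. Its hypothesis is an explicit condition along a single curve.

**Stability:** *A nondegenerate flow of a $C^2$ energy is Lipschitz stable with respect to errors in the initial value, in the gradient and in the position of the constraint.*

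We also obtain convergence of the whole family for a residual set of $C^1$ energies (Corollary 5.2), and a version for data distributions (Corollary 5.3). Examples 5.5 and 5.6 show the following.

**Sharpness:** *The order $\tau$ cannot be improved. Moreover, there is a polynomial energy on $\mathbb R^2$ for which (IFGSM) with $\tau_n=1/n$ fails to converge for almost every input in an open set.*

### 1.3 Outline

Section 2 introduces approximate flows and compares them near points where the relevant block of the Hessian is positive definite. Section 3 treats switches and impacts and proves stability. Section 4 shows that, almost surely, nothing else occurs along a flow. Section 5 draws the conclusions for adversarial attacks.

## 2 Approximate flows

### 2.1 Time discretizations

One notion covers both schemes, as well as perturbations of the energy.

**Definition 2.1.** Let $\delta\ge0$. A $1$-Lipschitz curve $w$ in $K$ is a *$\delta$-flow* if, for a.e. $t$ and every $i$:

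- if $g_i(w)>\delta$, then $w_i'\le0$, and $w'_i=-1$ if in addition $w_i>a_i+\delta$;
- if $g_i(w)<-\delta$, then $w_i'\ge0$, and $w'_i=1$ if in addition $w_i<b_i-\delta$.

The $0$-flows are exactly the flows. A $\delta$-flow of another energy $\tilde E$ is a $(\delta+\delta')$-flow of $E$ if $\|\nabla\tilde E-\nabla E\|\le\delta'$ along the curve. If $g_i(w)>\delta$ on $(t_0,t)$, then

$$\max\{a_i,\,w_i(t_0)-(t-t_0)\}\le w_i(t)\le\max\{a_i+\delta,\,w_i(t_0)-(t-t_0)\}.\tag{2.1}$$

The symmetric estimate holds if $g_i(w)<-\delta$.

**Lemma 2.2.** *Let $E\in C^1(K)$, and let $\delta\ge\tau$ be such that $\|g(x)-g(z)\|\le\delta$ whenever $\|x-z\|\le\tau$. Then the piecewise affine curve $w$ with $w(k\tau)=x_\tau^k$ is a $\delta$-flow, for (IFGSM) and for (MinMove).*

*Proof.* Let $t\in(k\tau,(k+1)\tau)$ and $g_i(w(t))>\delta$. Then $g_i$ is positive at $x_\tau^k$ and at $x_\tau^{k+1}$. For both schemes this gives $x_{\tau,i}^{k+1}=\max\{a_i,x_{\tau,i}^k-\tau\}$; for (MinMove) it is the first-order optimality condition. Hence $w_i'(t)\le0$, and $w'_i(t)=-1$ if $w_i(t)>a_i+\tau$. The other sign is symmetric. ∎

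### 2.2 A local comparison principle

The usual quadratic Lyapunov function only yields an error of order $\sqrt\delta$. We replace it by a norm that does not depend locally on $e_i$ where $(Be)_i$ is small. The idea of using such a norm is due to Dupuis and Ishii [6], in the context of the Skorokhod problem. We give an explicit construction for our setting.

**Lemma 2.3.** *Let $B\succ0$ be an $n\times n$ matrix. There are a norm $N$ on $\mathbb R^n$ and $c_0>0$ such that every Lipschitz curve $e$ satisfies $(N\circ e)'\le0$ at almost every time at which $e\neq0$ and*

$$e_i'\,(Be)_i\le0\quad\text{for all }i\text{ with }|(Be)_i|\ge c_0\|e\|.$$

*Proof.* Let $\lambda$ and $\Lambda$ be the smallest and largest eigenvalues of $B$, and put $\theta=\lambda/(\lambda+4\Lambda)$. Define

$$q_R(e)=\min\{|z|_B^2:z_R=e_R\},\qquad N(e)^2=\max_{\emptyset\ne R\subset\{1,\dots,n\}}\frac{q_R(e)}{1-\theta^{|R|}}.$$

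The minimizer $z$ for $q_R(e)$ is linear in $e$. The vector $Bz$ is supported in $R$, and $\nabla q_R(e)=2Bz$.

Suppose that $N(e)=1$ and that the maximum is attained at $R$, with $|R|=k$. By orthogonality,

$$|e-z|_B^2=|e|_B^2-|z|_B^2\le\theta^k,$$

so all entries of $B(e-z)$ have modulus at most $\sqrt{\Lambda\theta^k}$. For $i\in R$, let $z'$ be the minimizer for $R\setminus\{i\}$. Again by orthogonality,

$$\theta^{k-1}-\theta^k\le|z|_B^2-|z'|_B^2=|z-z'|_B^2=(Bz)_i(z-z')_i\le\lambda^{-1/2}|(Bz)_i|\,|z-z'|_B .$$

Thus $|(Bz)_i|\ge\sqrt{\lambda(\theta^{k-1}-\theta^k)}=2\sqrt{\Lambda\theta^k}$. Consequently, for all $i\in R$, the entries $(Be)_i$ and $(Bz)_i$ have the same sign, and $|(Be)_i|\ge c_0\|e\|$ with $c_0=\sqrt{\lambda\Lambda\theta^n}$. By homogeneity, this holds for every $e\ne0$.

The hypothesis now gives $(q_R\circ e)'=2\sum_{i\in R}(Bz)_ie_i'\le0$ for every maximizing $R$. Almost everywhere, the derivative of a finite maximum equals that of any term attaining it. ∎

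For the rest of Sections 2 and 3, let $E\in C^2(K)$. Given $x\in K$, an index set $S$ with $H_{SS}(x)\succ0$, and signs $\varsigma_i\in\{\pm1\}$ for $i\notin S$, we define the *margin*

$$m(z)=\min\Big\{r-\|z-x\|,\ \min_{i\in S}\operatorname{dist}(z_i,\{a_i,b_i\}),\ \min_{i\notin S}\varsigma_ig_i(z)\Big\}.$$

The radius $r$ is fixed in the next lemma.

**Lemma 2.4 (Comparison).** *There are $r,C_0>0$ with the following property. Let $u$ be a flow and $w$ a $\delta$-flow on an interval $[t_0,t_1]$ of any length, and put $\rho=\delta+\|w(t_0)-u(t_0)\|$. If $m(u)>C_0\rho$ on $[t_0,t_1]$, then $\|w-u\|\le C_0\rho$ on $[t_0,t_1]$.*

*Proof.* Take $N$ and $c_0$ from Lemma 2.3 for $B=H_{SS}(x)$, with $c_0=1$ if $S=\emptyset$. Choose $r$ such that $\|H(z)-H(x)\|\le c_0/2$ for $\|z-x\|\le r$. Put $e=w-u$, and consider an initial time interval on which $m(w)>\delta$.

There, (2.1) gives $|e_i|\le\rho$ for $i\notin S$. With $C_1=\max_K\|H\|$, we obtain

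$$\|g_S(w)-g_S(u)-Be_S\|\le\tfrac{c_0}2\|e_S\|+C_1\rho .$$

Suppose that $\frac{c_0}2\|e_S\|>(C_1+1)\rho$ and $(Be_S)_i\ge c_0\|e_S\|$. Then $g_i(w)-g_i(u)>\delta$, so $g_i(w)>\delta$ or $g_i(u)<0$. Accordingly $w_i'=-1$ or $u_i'=1$, and in both cases $e_i'\le0$. The opposite sign is symmetric.

By Lemma 2.3, $N(e_S)$ does not increase while $\frac{c_0}2\|e_S\|>(C_1+1)\rho$. Hence $\|e\|\le C_2\rho$, with $C_2\ge1$ independent of the interval. Take $C_0=(1+\operatorname{Lip}m)(1+C_2)$. Then $\|e\|\le C_2\rho$ implies $m(w)>\rho\ge\delta$. This applies at $t_0$, and by continuity the estimate extends to all of $[t_0,t_1]$. ∎

**Definition 2.5.** A point $x\in K$ is *regular* if no index of $I=I(x)$ is active at $x$ and $H_{II}(x)\succ0$.

Regularity is an open condition on $(E,x)\in C^2(K)\times K$, because $I(x)$ can only shrink under small perturbations. At a regular point, the margin with $S=I(x)$ and $\varsigma_i=\operatorname{sign}g_i(x)$ is positive. Comparing with a constant flow, we see that *a flow which reaches a regular stationary point stays there*.

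### 2.3 Reaching a sliding surface

The following Lyapunov function is also available for indefinite matrices, which we need in Section 4.

**Lemma 2.6.** *Let $B$ be symmetric and invertible, and let $v\in(-1,1)^n$. There are a Lipschitz function $L$ with $L(0)=0$ and a constant $C$ with the following property. If a Lipschitz curve $y$ satisfies*

$$y'=B(s-v)+r,\qquad\|s\|\le1,\qquad\langle y,s\rangle=-\|y\|_1\quad\text{a.e.},\tag{2.2}$$

*then $(L\circ y)'\le-1+C\|r\|$ a.e. on $\{y\ne0\}$. If moreover $B\succ0$ and $\|r\|\le1/(2C)$ from time $t_0$ on, then $y(t)=0$ for $t\ge t_0+2L(y(t_0))$.*

*Proof.* Put $W=\frac12\langle B^{-1}y,y\rangle$, $D=W^2+\eta^2|y|^4$ and $L=WD^{-1/4}$, where $\eta>0$ is chosen below. The function $L$ is positively $1$-homogeneous and smooth away from $0$, hence Lipschitz.

Let $p=B(s-v)$, and let $P>0$ be an upper bound for $|p|$. With $\kappa=1-\|v\|$, we have $\langle\nabla W,p\rangle=\langle y,s-v\rangle\le-\kappa|y|$. Since $\eta|W||y|^2\le D/2$,

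$$\langle\nabla L,p\rangle=D^{-5/4}\Big[\big(\tfrac12W^2+\eta^2|y|^4\big)\langle\nabla W,p\rangle-\eta^2W|y|^2\langle y,p\rangle\Big]\le\tfrac12(\eta P-\kappa)\,|y|D^{-1/4}.$$

For $\eta=\kappa/(2P)$, the right-hand side is at most a negative constant. Rescaling $L$ gives the first claim. If $B\succ0$, then $L>0$ away from $0$, and the second claim follows. ∎

## 3 Stability of nondegenerate flows

### 3.1 A monotonicity formula

If $F(x)$ contains more than one velocity, the choice among them is made at second order, by the quadratic program

$$\min_{v\in F(x)}Q_x(v),\qquad Q_x(v)=\tfrac12\langle H(x)v,v\rangle.\tag{QP}$$

A *KKT point* of (QP) is a vector $v\in F(x)$ with $\langle H(x)v,v'-v\rangle\ge0$ for all $v'\in F(x)$. Complementarity conditions of this kind were used by Stewart [18] to continue solutions of discontinuous equations.

The next lemma says that, in logarithmic time, the average velocity approximately follows the continuous version of the Frank–Wolfe method [8] for (QP).

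**Lemma 3.1.** *Let $x\in K$, let $A$ be symmetric, and set*

$$Q(v)=\tfrac12\langle Av,v\rangle,\qquad G(v)=\max_{v'\in F(x)}\langle Av,v-v'\rangle,\qquad\omega(s)=\max_{z\in K,\ \|z-x\|\le s}\|H(z)-A\|.$$

*Let $w$ be a $\delta$-flow on $[0,h]$ with $\|w(0)-x\|\le\delta$. Assume that*

*(a) $\operatorname{sign}(g_i(x))\,g_i(w)>\delta$ on $[0,h]$ for all $i\notin I(x)$;*

*(b) all nonzero numbers among $x_i-a_i$ and $b_i-x_i$ exceed $h+2\delta$.*

*Then there is a locally Lipschitz curve $\bar v:(0,h]\to F(x)$ such that, with $s=t+\delta$, we have $\|w(t)-x-s\bar v(t)\|\le2\delta$ and*

$$s\,\frac{d}{dt}Q(\bar v)\le-G(\bar v)+C\Big(\omega(s)+\frac\delta s\Big)\quad\text{a.e.}\tag{3.1}$$

*One may take $C=d(2+4\|A\|)$.*

*Proof.* For $i\in I=I(x)$, put $\bar v_i=(w_i-x_i)/s$, which lies in $V_i(x)$. For $i\notin I$, let $\bar v_i$ be the element of $F_i(x)$. The first estimate follows from (a), (b) and (2.1).

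Let $i\in I$ and $v'\in F(x)$. We claim that $g_i(w)(w_i'-v_i')\le2\delta$. This is clear if $|g_i(w)|\le\delta$. If $g_i(w)>\delta$, then either $x_i>a_i$ and $w_i'=-1$ by (b), or $x_i=a_i$ and $w_i'\le0\le v_i'$. The other sign is symmetric.

Since $g_i(x)=0$, we also have $|g_i(w)-s(A\bar v)_i|\le s\omega(s)+2\|A\|\delta$. Therefore

$$s\,\frac d{dt}Q(\bar v)=\sum_{i\in I}(A\bar v)_i(w_i'-v'_i)-\langle A\bar v,\bar v-v'\rangle\le C\Big(\omega(s)+\frac\delta s\Big)-\langle A\bar v,\bar v-v'\rangle .$$

Optimizing over $v'$ gives (3.1). ∎

**Corollary 3.2.** *Suppose that (QP) at $x$ has exactly one KKT point $v^+$. For every $\eta>0$ there are $M,h,\kappa>0$ with the following property. Let $\|\tilde E-E\|_{C^2}+\|\tilde x-x\|\le\kappa$, $V(\tilde x)=V(x)$ and $\{i:\partial_i\tilde E(\tilde x)=0\}=I(x)$. Then every $\delta$-flow $w$ of $\tilde E$ with $\|w(0)-\tilde x\|\le\delta$ satisfies*

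$$\|w(t)-\tilde x-tv^+\|\le\eta t\qquad\text{for }M\delta\le t\le h.$$

*In particular, every flow of $E$ starting at $x$ has right derivative $v^+$.*

*Proof.* Take $A=H(x)$. The vector $v^+$ is the only zero of $G\ge0$ on $F(x)$, and hence the only minimizer of $Q$. By compactness, there are $\theta,\gamma>0$ such that, on $F(x)$,

$$Q(v)\le Q(v^+)+\theta\ \Rightarrow\ \|v-v^+\|\le\eta/2,\qquad Q(v)\ge Q(v^+)+\theta\ \Rightarrow\ G(v)\ge2\gamma .$$

Let $h$ and $\kappa$ be small and $\delta\le h$. Then Lemma 3.1 applies to $\tilde E$ and $\tilde x$ with the same set $F(x)$ and the same matrix $A$. For a suitable $M_1\ge2$, the error term in (3.1) is at most $\gamma$ when $s\ge M_1\delta$.

In this range, $Q(\bar v)$ decreases at rate at least $\gamma$ with respect to $\log s$ whenever it exceeds $Q(v^+)+\theta$. Since $Q$ is bounded on $F(x)$, it is at most this level for $t\ge M\delta$, provided $M$ is large. For $\delta=0$, the same argument covers all $t\in(0,h]$. Finally, $\|w-\tilde x-t\bar v\|\le3\delta\le\eta t/2$ if $M\ge6/\eta$. ∎

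### 3.2 Switches and impacts

In general, flows cannot avoid non-regular points. We single out two ways of meeting them.

**Definition 3.3 (Simple event).** Let $u$ be a flow, and let $t_*>0$ be such that $x=u(t_*)$ is not regular and the left derivative $v^-$ of $u$ at $t_*$ exists. Put $A=H(x)$ and $S^-=\{i\in I(x):(Av^-)_i=0\}$. We call $t_*$ a *simple event* if

$$A_{S^-S^-}\succ0,\qquad|v_i^-|<1\ \text{ for }i\in S^-,\qquad v_i^-\in V_i(x)\ \text{ for }i\notin S^-,$$

and one of the following holds.

- *Switch:* $I(x)\setminus S^-=\{j\}$, and no index of $S^-$ is active at $x$.
- *Impact:* $I(x)=S^-$, exactly one index $j\in S^-$ is active at $x$, and $v_j^-\ne0$.

For $i\notin S^-$, the function $g_i(u)$ has a constant sign $\varsigma_i^-\in\{\pm1\}$ just before $t_*$. By (2.1) and the condition $v_i^-\in V_i(x)$, there are two possibilities. Either $i$ is inactive at $x$ and $v_i^-=-\varsigma^-_i$, or $u_i$ rests at an endpoint of $[a_i,b_i]$ just before $t_*$. In both cases,

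$$v_i^-\text{ minimizes }v_i\mapsto\varsigma_i^-v_i\text{ on }V_i(x).\tag{3.2}$$

In particular, $F_i(x)=\{v_i^-\}$ for $i\notin I(x)$.

At a switch, (QP) is in general not convex. The next lemma shows that the flow nevertheless cannot branch there.

**Lemma 3.4.** *At a simple event, (QP) has exactly one KKT point $v^+$. The set $S^+=\{i\in I(x):(Av^+)_i=0\}$ satisfies $A_{S^+S^+}\succ0$, and $v_i^+\ne0$ for every active $i\in S^+$.*

*Proof.* **Step 1: Impacts.** Here $Q_x$ is strictly convex in the coordinates of $I(x)$. This gives uniqueness and $A_{S^+S^+}\succ0$. If $j\in S^+$, then $v^+$ remains a KKT point when $F_j(x)$ is enlarged to $[-1,1]$. The only KKT point of the enlarged problem is $v^-$. Since $v^-_j\notin V_j(x)$, we conclude that $j\notin S^+$.

**Step 2: Uniqueness at a switch.** Write $S=S^-$ and $B=A_{SS}$. After reflecting the $j$th coordinate, we may assume that $\beta=-(Av^-)_j>0$. Then $\varsigma_j^-=1$, and (3.2) gives $V_j(x)=v_j^-+[0,l]$ with $l>0$.

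The points of $F(x)$ are the vectors $v^-+z$ with $z$ supported in $S\cup\{j\}$, $s=z_j\in[0,l]$ and $z_S\in D=[-1,1]^S-v_S^-$. Completing the square,

$$Q_x(v^-+z)-Q_x(v^-)=-\beta s+\tfrac\alpha2s^2+\tfrac12|z_S-sp|_B^2,$$

where $p=-B^{-1}A_{Sj}$ and $\alpha=A_{jj}+A_{jS}\,p$ may be negative. At a KKT point, $z_S$ is the $|\cdot|_B$-projection of $sp$ onto $D$, and $s$ is a KKT point on $[0,l]$ of the $C^1$ function

$$\phi(s)=-\beta s+\tfrac\alpha2s^2+\tfrac12\Delta(s)^2,\qquad\Delta(s)=\operatorname{dist}_B(sp,D).$$

The function $\Delta$ is convex and nonnegative, and $\Delta(0)=0$ because $0\in D$. Hence $\Delta(s)/s$ and the right derivative $\Delta'_+(s)$ are nonnegative and nondecreasing. It follows that

$$\frac{\phi'(s)}s=-\frac\beta s+\alpha+\frac{\Delta(s)}s\,\Delta_+'(s)$$

is strictly increasing. Since $\phi'(0)=-\beta<0$, there is exactly one KKT point $s$, and it is positive. Only $j$ can be active in $I(x)$, and in that case $v_j^+=s\ne0$.

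**Step 3: Positive definiteness after a switch.** If $j\notin S^+$, then $S^+\subset S$ and we are done. Otherwise, let $R=S^+\setminus\{j\}$ and $z=v^+-v^-$. Let $\zeta$ be the vector supported in $S^+$ with $\zeta_j=z_j$ and $(A\zeta)_R=0$. Since $A_{RR}\succ0$, the Schur complement criterion reduces the claim to $\langle A\zeta,\zeta\rangle>0$.

The vector $\xi=z-\zeta$ is supported in $S$. We have $(Az)_R=0$ and $(Az)_j=\beta$, so $\langle Az,\zeta\rangle=\beta z_j>0$. The KKT conditions for $v^+$ give

$$\langle Az,\xi\rangle=\sum_{i\in S\setminus R}(Av^+)_i(v_i^+-v_i^-)\le0.$$

Therefore $\langle A\zeta,\zeta\rangle=\langle Az,\zeta\rangle-\langle Az,\xi\rangle+\langle A\xi,\xi\rangle>0$. ∎

By Corollary 3.2, $v^+$ is the right derivative of $u$ at $t_*$. Let $m^\pm$ be the margins at $x$ with index sets $S^\pm$, and with signs $\operatorname{sign}g_i(x)$ for $i\notin I(x)$ and $\pm\operatorname{sign}(Av^\pm)_i$ for $i\in I(x)\setminus S^\pm$. First-order expansions of $u$ and $g(u)$ give $c,h>0$ such that

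$$m^\pm(u(t_*\pm t))\ge ct\qquad\text{for }0<t\le h.\tag{3.3}$$

In particular, $u(t)$ is regular for all $t\ne t_*$ close to $t_*$.

### 3.3 The stability estimate

**Definition 3.5.** A flow $u$ is *nondegenerate* on $[0,T]$, or on $[0,\infty)$, if $u(0)$ is regular and every time in the interval at which $u$ is not regular is a simple event. We denote by $\mathcal G$ the set of pairs $(E,x^0)\in C^2(K)\times K$ that admit a flow from $x^0$ which is nondegenerate on $[0,\infty)$ and eventually constant.

The non-regular times of a nondegenerate flow form a closed set of isolated points. There are therefore finitely many of them in each bounded interval. If the flow is eventually constant, its final point is regular and stationary.

**Theorem 3.6 (Stability).** *Let $E\in C^2(K)$, and let $u$ be a nondegenerate flow on $[0,T]$. There is a constant $C$ such that, for every $\delta\ge0$, every $\delta$-flow $w$ satisfies*

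$$\sup_{0\le t\le T}\|w(t)-u(t)\|\le C\big(\delta+\|w(0)-u(0)\|\big).\tag{3.4}$$

*The same holds on $[0,\infty)$ if $u$ is nondegenerate there and eventually constant. In particular, $u$ is the only flow starting at $u(0)$.*

*Proof.* Estimates of the form (3.4) on adjacent intervals combine to one on their union. It therefore suffices to treat the pieces of a finite partition. On each piece, let $\rho$ be the sum of $\delta$ and the error at the left endpoint. Since $K$ is bounded and $\delta$ may be increased, we may assume that $\rho$ is small and positive.

**Step 1: Regular times.** Around each event $t_*$, remove an interval $(t_*-h,t_*+h)$ on which (3.3) holds, with $h$ so small that these intervals are disjoint. Each remaining time has a neighborhood on which some margin has a positive lower bound along $u$. By compactness, the remaining set splits into finitely many intervals to which Lemma 2.4 applies. The lemma also covers a final unbounded interval on which $u$ is constant.

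**Step 2: Before an event.** Let $C_0$ be the constant of Lemma 2.4 for $m^-$. By (3.3), the lemma applies on $[t_*-h,\,t_*-2C_0\rho/c]$. In the remaining time until $t_*$, the error grows by at most $4C_0\rho/c$.

**Step 3: After an event.** Now let $C_0$ be the constant for $m^+$. Fix $\eta<c/(3C_0)$ and take $M\ge1/\eta$ in Corollary 3.2. Up to the time $t_1=t_*+M\rho$, the error is at most $(1+2M)\rho$.

Both $u$ and $w$ are $\rho$-flows, so the corollary gives

$$\delta+\|w(t_1)-u(t_1)\|\le\rho+2\eta M\rho\le3\eta M\rho .$$

On $[t_1,t_*+h]$ we have $m^+(u)\ge cM\rho>3C_0\eta M\rho$. Lemma 2.4 then bounds the error on this interval by $3C_0\eta M\rho$. ∎

**Proposition 3.7.** *The set $\mathcal G$ is open in $C^2(K)\times K$.*

*Proof.* Let $(E_n,x_n^0)\to(E,x^0)\in\mathcal G$, and let $u_n$ and $u$ be corresponding flows. By Theorem 3.6, $u_n\to u$ uniformly on $[0,\infty)$. Outside fixed neighborhoods of the events of $u$, the points $u_n(t)$ are therefore regular for $E_n$ once $n$ is large.

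Consider an event $t_*$ of $u$, with the notation of Section 3.2 and $S=S^-$. In Steps 1 and 2, we first take $h$ small and then $n$ large.

**Step 1: The event persists.** Put $\pi_n=\partial_jE_n(u_n)$ for a switch, and $\pi_n=u_{n,j}-x_j$ for an impact. Let $t_n$ be the first zero of $\pi_n$ in $[t_*-h,t_*+h]$, or $t_*+h$ if there is none. By (3.3), $\liminf t_n\ge t_*$.

On $[t_*-h,t_n)$, no index of $S$ is active at $u_n$, and $\partial_iE_n(u_n)$ has sign $\varsigma_i^-$ for $i\notin S$. By (2.1), these indices satisfy $u'_{n,i}=v_i^-$ on $[t_*-h/2,t_n]$, and $u_{n,i}=x_i$ there if $i$ is active at $x$.

On this interval, $y_n=(\nabla E_n(u_n))_S$ satisfies (2.2) with $B=A_{SS}$, $s=u'_{n,S}$, $v=v^-_S$ and the small remainder

$$r=\big((\nabla^2E_n(u_n)-A)u_n'\big)_S.$$

Moreover, $y_n(t_*-h/2)\to g_S(u(t_*-h/2))$, which is $o(h)$ because $(Av^-)_S=0$. Lemma 2.6 yields $y_n=0$ on $[t_*-h/4,t_n]$.

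Differentiating this identity determines $u'_{n,S}$. It shows that $u_n$ is $C^1$ on this interval, with velocity close to $v^-$. Thus $|\pi_n|$ decreases there at a rate bounded away from zero. As $\pi_n(t_*)\to0$, we obtain $t_n\to t_*$.

The points $x_n=u_n(t_n)$ converge to $x$. They have the same active indices and the same vanishing partial derivatives as $x$, and the left derivatives at $t_n$ converge to $v^-$. Hence $x_n$ is regular or $t_n$ is a simple event.

**Step 2: No further event follows.** Apply Corollary 3.2 with $\delta=0$ and a small $\eta$, fixed before $h$. For $0<t\le2h$, it gives $u_n(t_n+t)=x_n+tv$ for some $v$ with $\|v-v^+\|\le\eta$. At such points, $\partial_iE_n\ne0$ for $i\notin S^+$, and no index of $S^+$ is active. They are regular by Lemma 3.4.

**Step 3: The flow stops.** Let $u=x_\infty$ on $[T,\infty)$, and put $I=I(x_\infty)$. For $i\notin I$ and large $n$, (2.1) gives $u_{n,i}=x_{\infty,i}$ on $[T+1,\infty)$. Lemma 2.6, with $B=H_{II}(x_\infty)$ and $v=0$, shows that $(\nabla E_n(u_n))_I$ eventually vanishes. Differentiating, we find $u_n'=0$ from then on. ∎

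## 4 Generic energies

We fix $x^0\in K$ and show that $(E,x^0)\in\mathcal G$ almost surely under Assumption 1. We do not know in advance that events cannot accumulate. For this reason, we apply transversality only to the current point of the flow, and control its past by Theorem 3.6.

### 4.1 Transversality

The next lemma is a variant of the classical jet transversality argument with a finite-dimensional space of perturbations, compare [10]. We write $j_xE=(\nabla E(x),\nabla^2E(x))\in\mathbb R^d\times\mathrm{Sym}_d$ and denote the dimension of this space by $\nu$.

**Lemma 4.1.** *Let $U,Z\subset K$ be disjoint compact sets and $\Theta\subset\mathbb R^d$ a linear subspace. Let $\mathcal M\subset\mathbb R^d\times\mathrm{Sym}_d$ be semialgebraic with codimension larger than $\dim\Theta$. Suppose that $p:C^3(K)\to\mathbb R^d$ satisfies*

$$\|p(E)-p(\tilde E)\|\le\Gamma\sup_Z\|\nabla E-\nabla\tilde E\|\tag{4.1}$$

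*for some $\Gamma$, where $Z=\emptyset$ means that $p$ is constant. Then, almost surely, there is no $x\in U\cap(p(E)+\Theta)$ with $j_xE\in\mathcal M$.*

*Proof.* We may replace $\mathcal M$ by its closure, which has the same dimension. For fixed $R$, the energies with $\|E\|_{C^3}\le R$ for which such a point exists form a closed set $\mathcal B$. It suffices to show that $\mathcal B$ has probability zero.

Multiply the $\nu$ monomials of degree one and two by a cutoff that equals $1$ near $U$ and $0$ near $Z$. Then approximate these functions in $C^3$ by linear combinations of the $\varphi_n$. For every $\eta>0$, this gives some $n$ and a linear map $\lambda\mapsto\psi_\lambda$ from $\mathbb R^\nu$ to $\operatorname{span}(\varphi_1,\dots,\varphi_n)$ with

$$\|j_x\psi_\lambda\|\ge c\|\lambda\|\quad\text{for }x\in U,\qquad\sup_Z\|\nabla\psi_\lambda\|\le\eta\|\lambda\|.$$

Here $c$ does not depend on $\eta$.

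Fix $E_1\in C^3(K)$. For each $\lambda$ with $E_1+\psi_\lambda\in\mathcal B$, choose a corresponding point $x=p(E_1+\psi_\lambda)+\theta$, with $\theta\in\Theta$ and with jet $\mu\in\mathcal M$. For two such parameters,

$$j_x\psi_{\lambda-\lambda'}=\mu-\mu'+(j_{x'}-j_x)(E_1+\psi_{\lambda'}),$$

and hence

$$c\|\lambda-\lambda'\|\le\|\mu-\mu'\|+CR\big(\|\theta-\theta'\|+\Gamma\eta\|\lambda-\lambda'\|\big).$$

Choose $\eta$ with $CR\Gamma\eta\le c/2$. Then these parameters $\lambda$ form a Lipschitz image of a subset of $\mathcal M\times\Theta$. That set has Hausdorff dimension less than $\nu$, so the parameters form a null set.

Now condition on $(\xi_k)_{k>n}$. The closed set of vectors $(\xi_1,\dots,\xi_n)$ with $E\in\mathcal B$ meets every translate of a fixed $\nu$-dimensional subspace in a null set. By Fubini's theorem it is Lebesgue null, and so it has probability zero. ∎

We apply this lemma to the following sets of Hessians. A *pattern* of $A\in\mathrm{Sym}_d$ is a pair $(R,v)$, consisting of an index set and a vector, such that

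$$(Av)_R=0,\qquad v_{R^c}\in\{0,\pm1\}^{R^c}\setminus\{0\}.$$

We put $\Sigma_0=\mathrm{Sym}_d$ and define $\Sigma_1\supset\Sigma_2$ as follows.

- $A\in\Sigma_1$ if $A$ has a singular principal submatrix, or a pattern in which an entry of $v_R$ lies in $\{0,\pm1\}$.
- $A\in\Sigma_2$ if $A$ has a pattern in which $A_{RR}$ is singular, or one in which two entries of $v_R$ lie in $\{0,\pm1\}$.

**Lemma 4.2.** *The set $\Sigma_k$ is semialgebraic and has codimension at least $k$.*

*Proof.* The sets are semialgebraic by the Tarski–Seidenberg theorem. A vanishing principal minor defines a hypersurface. For fixed $R$ and $v_{R^c}\ne0$, the linear map

$$A\mapsto(B,b)=(A_{RR},\,A_{RR^c}v_{R^c})\in\mathrm{Sym}_{|R|}\times\mathbb R^R$$

is onto, and the pattern equation reads $b=-Bv_R$. If $k$ entries of $v_R$ are prescribed, then for each $B$ the vector $b$ lies in an affine subspace of codimension at least $k$. If $B$ is singular, then $B$ lies in a hypersurface and $b$ lies in the proper subspace $\operatorname{range}B$. ∎

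### 4.2 The first possibly degenerate time

Let $u$ be a flow from $x^0$. We call $t_*>0$ a *candidate time* if $u$ is nondegenerate on $[0,t]$ for every $t<t_*$ and $x=u(t_*)$ is not regular. Put $A=H(x)$, and let

$$J=\{i:\ g_i(u(t_k))=0\text{ for some sequence }t_k\to t_*\text{ with }t_k<t_*\}\subset I(x).$$

For $i\notin J$, the function $g_i(u)$ has a constant sign just before $t_*$. By (2.1), $u_{J^c}$ has a constant velocity $\sigma\in\{0,\pm1\}^{J^c}$ on some interval $[t_1,t_*]$ with rational $t_1\in(0,t_*)$. If $J^c$ is empty, we set $\sigma=0$. We count the coincidences at $t_*$ by four numbers:

- $n_1=|I(x)\setminus J|$;
- $n_2$ is the number of indices in $J$ that are active at $x$;
- $n_3=1$ if $\sigma=0$ or some index with $\sigma_i\ne0$ is active at $x$, and $n_3=0$ otherwise;
- $n_4$ is the largest $k\in\{0,1,2\}$ with $A\in\Sigma_k$.

Any number of coordinates reaching the boundary at unit speed is counted only once in $n_3$. This is necessary, since for $K=\overline{B_\varepsilon}(x^0)$ many coordinates typically do so at time $\varepsilon$.

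**Lemma 4.3.** *Almost surely, $n_1+n_2+n_3+n_4\le1$ at every candidate time of every flow from $x^0$.*

*Proof.* **Step 1: Separating the past.** We have $x\notin u([0,t_1])$. Otherwise $E\circ u$ would be constant on $[t_1,t_*]$. The flow would then meet a regular stationary point and stay there, so $x$ would be regular.

Hence there are rational $z$ and $r$ such that $x$ belongs to $U=K\cap\overline{B_r}(z)$ and $u([0,t_1])$ is contained in $Z=K\setminus B_{2r}(z)$. By Theorem 3.6, estimate (3.4) holds on $[0,t_1]$ with an integer constant $\Gamma$.

For fixed $t_1,z,r,\Gamma$, let $\mathcal D$ be the set of $E\in C^3(K)$ that have a flow $u_E:[0,t_1]\to Z$ from $x^0$ satisfying (3.4) with constant $\Gamma$. For $E,\tilde E\in\mathcal D$, the curve $u_{\tilde E}$ is a $\delta$-flow of $E$ with $\delta=\sup_Z\|\nabla E-\nabla\tilde E\|$. Thus $E\mapsto u_E(t_1)$ satisfies (4.1) on $\mathcal D$. McShane's extension formula, applied to each component, extends this map to $C^3(K)$ with the same bound.

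**Step 2: Counting dimensions.** We have $x_{J^c}=u_{J^c}(t_1)+(t_*-t_1)\sigma$. If $n_3=1$, then either $\sigma=0$, or $t_*-t_1=\sigma_i(x_i-u_i(t_1))$ for an index with $x_i\in\{a_i,b_i\}$. In addition, $n_2$ entries of $x_J$ are endpoints of their intervals. Therefore

$$x\in\Phi(u(t_1))+\Theta,\qquad\dim\Theta=|J|-n_2+1-n_3,$$

where the affine map $\Phi$ and the subspace $\Theta$ come from a finite list that depends only on $K$.

The jet $j_xE$ satisfies $g_{I(x)}(x)=0$ and $A\in\Sigma_{n_4}$. These conditions define a semialgebraic set of codimension at least $|J|+n_1+n_4$. If $n_1+n_2+n_3+n_4\ge2$, this exceeds $\dim\Theta$. Lemma 4.1 then shows that the situation has probability zero for each of the countably many choices of the data. ∎

**Lemma 4.4.** *Let $E\in C^3(K)$. A candidate time with $n_1+n_2+n_3+n_4\le1$ is a simple event.*

*Proof.* Shift time so that $t_*=0$. We repeatedly use the following implication for $R\subset J$:

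$$v_{J^c}=\sigma,\quad v_{R^c}\in\{0,\pm1\}^{R^c},\quad(Av)_R=0\qquad\Longrightarrow\qquad A_{RR}\text{ is invertible.}\tag{4.2}$$

Indeed, if $\sigma\ne0$, then $(R,v)$ is a pattern and $A\notin\Sigma_2$. If $\sigma=0$, then $n_3=1$ and $A\notin\Sigma_1$.

**Step 1: The left derivative exists.** For $t<0$ close to $0$, put $\bar v(t)=(u(t)-x)/t$. Then $\bar v_{J^c}=\sigma$, and $g_i(u)=t(A\bar v)_i+O(t^2)$ for $i\in J$. For these indices, almost everywhere,

$$g_i(u)(u_i'-\bar v_i)\le-|g_i(u)|\operatorname{dist}(\bar v_i,\{0,\pm1\}).$$

To see this, suppose that $g_i(u)\ne0$. Then either $u_i'=-\operatorname{sign}g_i(u)$, or $u_i$ rests at an endpoint of $[a_i,b_i]$. In the second case this endpoint is $x_i$, so $u_i'=\bar v_i=0$.

Set $G^-(v)=\sum_{i\in J}|(Av)_i|\operatorname{dist}(v_i,\{0,\pm1\})$. We obtain the backward monotonicity formula

$$\frac d{dt}Q_x(\bar v)=\frac1{t^2}\sum_{i\in J}t(A\bar v)_i(u_i'-\bar v_i)\le-\frac{G^-(\bar v)}{|t|}+C.$$

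Since $Q_x(\bar v)$ is bounded, $G^-(\bar v)$ is integrable with respect to $\log|t|$. It is also Lipschitz in that variable, so it tends to zero as $t\uparrow0$.

Every accumulation point $v$ of $\bar v$ therefore satisfies the hypothesis of (4.2) with $R=\{i:v_i\notin\{0,\pm1\}\}$. It is thus determined by $R$ and $v_{R^c}$. The set of accumulation points is finite and connected, so $\bar v$ converges to a vector $v$. This is the left derivative.

The definition of $J$ gives $(Av)_J=0$, and $A_{JJ}$ is invertible by (4.2). If $\sigma=0$, then $v=0$ and $n_2=0$. If $\sigma\ne0$, then $(J,v)$ is a pattern. In that case at most one entry of $v_J$ lies in $\{0,\pm1\}$, and if one does, then $n_1=n_2=n_3=0$.

In particular, $v_i\neq0$ for every $i\in J$ that is active at $x$. So no index of $J$ is active at $u(t)$ for $t<0$ close to $0$.

**Step 2: The slow coordinates have a positive definite Hessian.** Let $S=\{i\in J:|v_i|<1\}$. Then $J\setminus S$ has at most one element, and $B=A_{SS}$ is invertible by (4.2). The curve $y=g_S(u)$ satisfies (2.2) with $s=u_S'$, the vector $v_S$, and

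$$r=\big((H(u)-A)u'\big)_S+A_{S,J\setminus S}\,(u'-v)_{J\setminus S}.$$

For $j\in J\setminus S$, the function $u_j'-v_j$ does not change sign. Hence

$$\int_t^0|u_j'-v_j|=|t|\,|\bar v_j(t)-v_j|=o(|t|).\tag{4.3}$$

Thus $\int_t^0\|r\|=o(|t|)$. We also have $y(t)=o(|t|)$, and $(L\circ y)'=0$ almost everywhere on $\{y=0\}$. Integrating the inequality of Lemma 2.6 gives

$$\big|[t,0]\cap\{y\ne0\}\big|\le L(y(t))+C\int_t^0\|r\|=o(|t|).\tag{4.4}$$

Only countably many times before $0$ are non-regular. So there are regular points $u(t)$ arbitrarily close to $x$ with $S\subset I(u(t))$. It follows that $B$ is positive semidefinite. Being invertible, it is positive definite.

**Step 3: $A_{JJ}\succ0$.** It remains to consider $J=S\cup\{j\}$, where after a reflection $v_j=1$. Here $n_1=n_2=n_3=0$.

Almost everywhere on $\{g_j(u)>0\}$ we have $u_j'=-1$. By (4.3) and (4.4), there are times $t'<0$ arbitrarily close to $0$ with $y(t')=0$ and $g_j(u(t'))\le0$. Since $j\in J$, there is a first time $t''\in[t',0)$ with $g_j(u(t''))=0$. On $(t',t'')$ we have $u_j'=1$, so $r$ is small there. Lemma 2.6 gives $y(t'')=0$.

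The point $z=u(t'')$ thus satisfies $I(z)=J=I(x)$. It has the same active indices as $x$, so $F(z)=F(x)$. Problem (QP) at $z$ has exactly one KKT point, by strict convexity if $z$ is regular and by Lemma 3.4 otherwise. This KKT point is the minimizer, and by Corollary 3.2 it is the right derivative of $u$ at $t''$.

Apply Lemma 3.1 at $z$ with the matrix $H(z)$, with $\delta=0$ and with $\omega(s)\le Cs$. Integrating (3.1) from $t''$ to $0$ gives

$$Q_z\Big(\frac{x-z}{|t''|}\Big)\le\min_{F(x)}Q_z+C|t''|.$$

Letting $t''\to0$, we see that $v$ minimizes $Q_x$ on $F(x)$. For every small vector $\zeta$ supported in $J$, at least one of $v\pm\zeta$ belongs to $F(x)$. Since $(Av)_J=0$, this yields $\langle A\zeta,\zeta\rangle\ge0$. As $A_{JJ}$ is invertible, it is positive definite.

**Step 4: Conclusion.** Since $A_{JJ}\succ0$ and $x$ is not regular, we have $n_1+n_2=1$. Hence $n_3=n_4=0$. It follows that $\sigma\ne0$, that $0<|v_i|<1$ for $i\in J$, and that $v_i\in V_i(x)$ for $i\notin J$.

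If $n_2=1$, then $I(x)=J$ and the event is an impact. Otherwise $I(x)=J\cup\{j\}$. Suppose that $(Av)_j=0$. Then either $(I(x),v)$ is a pattern with $v_j\in\{0,\pm1\}$, or $v$ is supported in $I(x)$ and $A_{I(x)I(x)}$ is singular. Both contradict $A\notin\Sigma_1$. So $(Av)_j\ne0$, and the event is a switch. ∎

### 4.3 Proof of genericity

**Theorem 4.5.** *For every $x^0\in K$, the set $\mathcal G(x^0)=\{E:(E,x^0)\in\mathcal G\}$ is open and dense in $C^2(K)$. Under Assumption 1, it contains $E$ almost surely.*

*Proof.* **Step 1: Nondegeneracy.** By Lemma 4.1 with $p\equiv x^0$ and $\Theta=\{0\}$, almost surely $I(x^0)=\emptyset$. Then $x^0$ is regular. Let $u$ be a flow from $x^0$, and let $t_*>0$ be the supremum of all $T$ such that $u$ is nondegenerate on $[0,T]$.

Suppose that $t_*<\infty$. By Lemmas 4.3 and 4.4, outside a fixed null set, $u(t_*)$ is regular or $t_*$ is a simple event. In both cases $u(t)$ is regular just after $t_*$. This contradicts the choice of $t_*$.

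**Step 2: The flow stops.** Apply Lemma 4.1 to the affine hull of each face of $K$. It shows that, almost surely, every stationary point $x$ has the following properties: $I=I(x)$ is exactly the set of inactive indices, and $H_{II}(x)$ is invertible.

Let $z\in K$ be close to such a point $x$. If an index that is active at $x$ is inactive at $z$, then $|\partial E|(z)\ge c$. Otherwise, $|\partial E|(z)\ge c\|z-x\|$ and $|E(z)-E(x)|\le C\|z-x\|^2$. In both cases,

$$|\partial E|(z)\ge c\,|E(z)-E(x)|^{1/2}.$$

By lower semicontinuity of the slope, this inequality also holds near every non-stationary point $x$.

Put $E_\infty=\lim_{t\to\infty}E(u(t))$. Covering the compact level set $\{E=E_\infty\}$ by such neighborhoods, we obtain

$$(E\circ u)'\le-c\,(E\circ u-E_\infty)^{1/2}$$

for almost all large times. As in [13, 14], it follows that $E\circ u$ is eventually constant. The flow then meets a regular stationary point and stays there. Hence $E\in\mathcal G(x^0)$ almost surely.

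**Step 3: Openness and density.** Openness follows from Proposition 3.7. For density, take any $E_0\in C^3(K)$. Let the $\xi_n$ be uniform on $[-1,1]$, and let the $\varphi_n$ be the monomials, scaled so that $\sum_n\|\varphi_n\|_{C^3}$ is as small as we wish. This produces elements of $\mathcal G(x^0)$ arbitrarily close to $E_0$. Finally, $C^3(K)$ is dense in $C^2(K)$. ∎

## 5 Consequences for adversarial attacks

### 5.1 Convergence of IFGSM

**Theorem 5.1.** *Let $K\subset\mathbb R^d$ be a box and $x^0\in K$. Let $E$ belong to $\mathcal G(x^0)$, which is open and dense in $C^2(K)$ and has probability one under Assumption 1. Then:*

*(i) There is exactly one $\infty$-curve of maximal slope $u:[0,\infty)\to K$ with $u(0)=x^0$.*

*(ii) After a finite time, $u$ rests at a strict local minimizer of $E$ on $K$.*

*(iii) There is a constant $C$ such that the iterates of (IFGSM), and every choice of iterates of (MinMove), satisfy*

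$$\sup_{t\ge0}\big\|x_\tau^{\lceil t/\tau\rceil}-u(t)\big\|\le C\tau\qquad\text{for all }\tau>0.$$

*Proof.* The properties of $\mathcal G(x^0)$ are Theorem 4.5, and uniqueness is part of Theorem 3.6.

The final point is regular and stationary. So the partial derivatives with active index are nonzero, and the Hessian in the inactive coordinates is positive definite. These are the second-order sufficient conditions for a strict local minimum, which gives (ii).

By Lemma 2.2, the affine interpolation of the iterates is a $\delta$-flow with $\delta=\tau\max\{1,\max_K\|H\|\}$. At time $t$, it differs from $x_\tau^{\lceil t/\tau\rceil}$ by at most $\tau$. Now (iii) follows from (3.4). ∎

On a bounded time interval, the same proof only needs a nondegenerate flow. For example, if $H\succ0$ everywhere, then all interior points are regular. Taking $K$ large, we obtain the order $\tau$ on bounded time intervals for unconstrained signed gradient descent and *every* such $C^2$ energy.

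If we give up the rate, the smoothness requirement drops below the Lipschitz gradient assumed in [19]. The proof is a category argument in the manner of Orlicz [15].

**Corollary 5.2.** *For all $E$ in a dense $G_\delta$ subset of $C^1(K)$, the flow from $x^0$ is unique, and both schemes converge to it uniformly on $[0,\infty)$ as $\tau\to0$.*

*Proof.* For $\tilde E\in\mathcal G(x^0)$, let $\tilde u$ be its flow and $\tilde C$ its constant in (3.4). Let $O_n$ be the union of the open $C^1$ balls with centers $\tilde E$ and radii $1/(n\tilde C)$. This set is open and dense.

If $E$ lies in one of these balls, then all its $\delta$-flows from $x^0$ stay within $\tilde C\delta+1/n$ of $\tilde u$. For $E\in\bigcap_nO_n$, the diameter of the set of these $\delta$-flows in the uniform norm therefore tends to zero with $\delta$. The claim follows from Lemma 2.2 and Baire's theorem. ∎

### 5.2 Data distributions and random networks

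**Corollary 5.3.** *Let $E$ satisfy Assumption 1 on a box $\Omega$. Let $\mu$ be any Borel probability measure on $\{x:\overline{B_\varepsilon}(x)\subset\Omega\}$. Almost surely, the conclusions of Theorem 5.1 hold for $\mu$-a.e. input $x^0$, with $K=\overline{B_\varepsilon}(x^0)$. Consequently, for every $p\in[1,\infty)$, the law of $x_\tau^{\lceil t/\tau\rceil}$ under $\mu$ converges to that of $u(t)$ in the $p$-Wasserstein distance, uniformly in $t\ge0$.*

*Proof.* The map $(E,x)\mapsto E(x+\cdot)\in C^2([-\varepsilon,\varepsilon]^d)$ is continuous, so the preimage of $\mathcal G(0)$ is open. For fixed $x$, the random function $E(x+\cdot)$ satisfies Assumption 1 on $[-\varepsilon,\varepsilon]^d$. Theorem 4.5 and Fubini's theorem give the first claim. The second follows by dominated convergence, since all errors are at most $2\varepsilon$. ∎

**Remark 5.4.** Let $\alpha$ be a smooth non-polynomial activation function, such as GeLU, and let $(w_n,\beta_n)$ be a dense sequence in $\mathbb R^{d+1}$. The neurons $\alpha(\langle w_n,\cdot\rangle+\beta_n)$ span a dense subspace of $C^3(K)$ [16, Theorem 4.1]. With independent centered Gaussian output weights whose positive variances decay sufficiently fast, the resulting shallow network satisfies Assumption 1. Since $\mathcal G(x^0)$ is open, Theorem 5.1 almost surely applies to all its sufficiently wide finite truncations as well.

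### 5.3 Sharpness

**Example 5.5 (The order is optimal).** Let $K=[-1,1]$ and $x^0=0$. Consider the open set of energies with $E''>0$ and a minimizer $x_\infty\in(0,1)$. If $\tau$ is small and $x_\infty\notin\tau\mathbb Z$, the iterates of (IFGSM) eventually alternate between the two neighbors of $x_\infty$ in $\tau\mathbb Z$. The uniform error is therefore at least $\tau/2$.

**Example 5.6 (Generic inputs do not suffice).** Let $\varepsilon=T=1$, $\tau=1/n$ and

$$E(x)=\tfrac14x_1^4-\tfrac12x_1^2x_2-x_2,\qquad x^0=(\alpha,-\beta),\qquad0<\alpha<\beta<\tfrac12 .$$

Assume that $1,\alpha,\beta$ are linearly independent over $\mathbb Q$, which excludes only a null set of inputs. We show that the iterate $x^n$ of (IFGSM) does not converge as $n\to\infty$.

Clipping has no effect during the first $n$ steps. Since $g_2<0$, we have $x_2^k=-\beta+k\tau$. Put $m=\lfloor n\alpha\rfloor$ and $l=\lceil n\beta\rceil$. While $x_2<0$, the derivative $g_1=x_1(x_1^2-x_2)$ has the sign of $x_1$. So the first coordinate decreases until step $m$ and then alternates around zero. In particular, $0<|x_1^l|<\tau$, and $x_1^l$ has sign $(-1)^{l-m}$.

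Suppose that $l\ge4$ and $l-n\beta>\frac12$. For $0\le i\le n-l$ we have $n\ge i+4$, and therefore

$$(x_1^{l+i})^2<(i+1)^2\tau^2\le(i+\tfrac12)\tau<x_2^{l+i}.$$

From step $l$ on, $|x_1|$ thus grows by $\tau$ in each step. This gives

$$x_1^n=(-1)^{l-m}(1-\beta)+O(\tau).$$

By Kronecker's theorem, the sequence $(n\alpha,n\beta)$ is dense modulo $2$. Both parities of $l-m$ therefore occur infinitely often together with $l-n\beta>\frac12$. Hence $x_1^n$ accumulates at both $1-\beta$ and $-(1-\beta)$.

## 6 Conclusion and outlook

The subsequence in the convergence theorem for (IFGSM) cannot be removed for all smooth energies, even after discarding a null set of inputs. It can be removed for an open and dense set of energies of full probability. There the limit is the unique $\infty$-curve of maximal slope, and the error has the optimal order $\tau$, uniformly in time. In particular, (IFGSM) and (MinMove) differ by $O(\tau)$. This is consistent with the smallest step sizes in the GeLU experiment of [19, Appendix H].

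Several questions remain. Our constant depends on the events along the flow, and we have no bound for it in terms of the dimension or the network. The transversality argument uses an infinite-dimensional family of energies, so it does not cover almost every choice of weights in a fixed architecture. Finally, we have treated only the $\ell^\infty$ geometry and differentiable energies. Other budget norms and ReLU networks require further arguments.

## References

[1] L. Ambrosio, N. Gigli, G. Savaré. *Gradient Flows in Metric Spaces and in the Space of Probability Measures*. Birkhäuser, 2005.

[2] R. Baier, E. Farkhi. A Filippov approximation theorem for strengthened one-sided Lipschitz differential inclusions. *Comput. Optim. Appl.* (2023), doi:10.1007/s10589-023-00517-9.

[3] V. I. Bogachev. *Gaussian Measures*. American Mathematical Society, 1998.

[4] A. Colombo, M. R. Jeffrey. Nondeterministic chaos, and the two-fold singularity in piecewise smooth flows. *SIAM J. Appl. Dyn. Syst.* 10 (2011).

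[5] T. Donchev, E. Farkhi. Stability and Euler approximation of one-sided Lipschitz differential inclusions. *SIAM J. Control Optim.* 36 (1998).

[6] P. Dupuis, H. Ishii. On Lipschitz continuity of the solution mapping to the Skorokhod problem, with applications. *Stochastics Stochastics Rep.* 35 (1991).

[7] A. F. Filippov. *Differential Equations with Discontinuous Righthand Sides*. Kluwer, 1988.

[8] M. Frank, P. Wolfe. An algorithm for quadratic programming. *Naval Res. Logist. Quart.* 3 (1956).

[9] I. J. Goodfellow, J. Shlens, C. Szegedy. Explaining and harnessing adversarial examples. arXiv:1412.6572.

[10] B. R. Hunt, T. Sauer, J. A. Yorke. Prevalence: a translation-invariant "almost every" on infinite-dimensional spaces. *Bull. Amer. Math. Soc.* 27 (1992).

[11] A. Kurakin, I. J. Goodfellow, S. Bengio. Adversarial examples in the physical world. In *Artificial Intelligence Safety and Security*, Chapman and Hall/CRC, 2018.

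[12] F. Lempio, V. Veliov. Discrete approximations of differential inclusions. *Bayreuth. Math. Schr.* 54 (1998).

[13] V. Leplat, S. Mayorga, R. Hildebrand, A. Gasnikov. Norm-constrained flows and sign-based optimization: theory and algorithms. arXiv:2508.18510.

[14] C. Ma, L. Wu, W. E. A qualitative study of the dynamic behavior for adaptive gradient algorithms. In *Mathematical and Scientific Machine Learning*, PMLR 145, 2022.

[15] W. Orlicz. Zur Theorie der Differentialgleichung $y'=f(x,y)$. *Bull. Acad. Polon. Sci. Sér. A* (1932).

[16] A. Pinkus. Approximation theory of the MLP model in neural networks. *Acta Numer.* 8 (1999).

[17] A. Sharifnassab, J. N. Tsitsiklis, S. J. Golestani. Sensitivity to cumulative perturbations for a class of piecewise constant hybrid systems. *IEEE Trans. Automat. Control*; arXiv:1807.08139.

[18] D. Stewart. A high accuracy method for solving ODEs with discontinuous right-hand side. *Numer. Math.* 58 (1990).

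[19] L. Weigand, T. Roith, M. Burger. Adversarial flows: A gradient flow characterization of adversarial attacks. *European J. Appl. Math.* 37 (2026), 123–179; arXiv:2406.05376.
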